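\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\SL}{\mathrm{SL}_2(\Z_N)}
\newcommand{\len}{\operatorname{len}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title[Erasure-robust full-spark Gabor windows]
{Explicit Full-Spark Gabor Windows with Erasure-Robust Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

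\begin{document}
\raggedbottom

\begin{abstract}
In every cyclic dimension $N$ we construct, in deterministic polynomial time,
a full-spark Gabor window with Gaussian-integer coordinates whose ambiguity
minimum has the optimal order $N^{-1/2}$ and for which phase retrieval
survives erasures in arbitrary positions.  If $N$ is prime, any $2500N$ of the
$N^2$ Gabor vectors do phase retrieval.  If $N$ is composite with least prime
factor $p$, any $(1+o(1))N^2/p$ of them do.  The first bound has the optimal
order and the second is asymptotically sharp, since every window has a
subfamily of $N^2/p$ vectors that fails.  Full spark and the erasure bounds
are imposed by a single congruence, so they can be added to any seed,
including a SIC fiducial, with an arbitrarily small loss of ambiguity margin.
\end{abstract}

\maketitle

\section{Introduction}

Fix $N\ge2$ and put $\omega=e^{2\pi\ii/N}$.  Vectors in $\C^N$ are regarded as
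functions on $\Z_N=\Z/N\Z$, or as $N$-periodic sequences.  With
\[
 (T_kf)(j)=f(j-k),\qquad (M_\ell f)(j)=\omega^{\ell j}f(j),
 \qquad W_{(k,\ell)}=M_\ell T_k,
\]
a window $g\neq0$ generates the Gabor system
$\mathcal G(g)=(W_\lambda g)_{\lambda\in\Z_N^2}$.  The system is \emph{full
spark} when any $N$ of its members are linearly independent.  The subfamily
indexed by $\Lambda\subset\Z_N^2$ does \emph{phase retrieval} when the numbers
$|\ip{x}{W_\lambda g}|$, $\lambda\in\Lambda$, determine every $x\in\C^N$ up to
a global phase.  Inner products are conjugate linear in the first variable.

We measure phase retrieval in two ways.  Tolerance to noise is governed by the
ambiguity margin
\[
 \alpha(g)=\min_{\lambda\in\Z_N^2}\frac{|A_g(\lambda)|}{\norm g_2^2},
 \qquad A_g(\lambda)=\ip{g}{W_\lambda g}.
\]
Tolerance to erasures is governed by
\[
 \rho(g)=\max\{|\Lambda|:(W_\lambda g)_{\lambda\in\Lambda}
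 \text{ fails to do phase retrieval}\}.
\]
Thus any $\rho(g)+1$ intensities determine every signal, wherever they are
located.

Full-spark windows were found by Lawrence, Pfander and Walnut \cite{LPW} for
prime $N$ and by Malikiosis \cite{Mal} for all $N$.  By a theorem of
Bojarovska and Flinth \cite[Theorem~2.2]{BF}, the complete system does phase
retrieval if $\alpha(g)>0$.  Answering a question of F\"uhr and Oussa
\cite{FO}, Li \cite[Theorem~1.1]{Li} constructed explicit algebraic windows
with both properties.  They satisfy $\alpha\ge\frac{47}{162}N^{-3/2}$ for all
$N$, and $\alpha\ge\frac{47}{648}dN^{-3/2}$ if $N\ge25$ has a divisor
$d\le\sqrt N$.  In that theorem linear reconstruction is maximally robust to
erasures, but phase retrieval is asserted only for all $N^2$ intensities
together.

For unstructured frames this gap is easy to close, because $4N-4$ generic
vectors do phase retrieval \cite{CEHV}.  A Gabor system has only $N$ free
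parameters, and its vectors cannot be varied one at a time.  The answer turns
out to depend on the arithmetic of $N$.  Throughout, $p$ is the least prime
factor of $N$.

\begin{theorem}[Main simultaneous construction]
\label{thm:main}
There is an absolute constant $C$ such that the following hold for all
$N\ge2$.
\begin{enumerate}
\item A deterministic algorithm, running in time polynomial in $N$, produces
a window $g\in\Z[\ii]^N$ for which $\mathcal G(g)$ is full spark and does
phase retrieval,
\begin{equation}
 \alpha(g)\ge\frac1{6\sqrt N},
 \label{eq:main-alpha}
\end{equation}
and
\begin{equation}
 \rho(g)\le\frac{N^2}{p}\Bigl(1+C\Bigl(\frac pN\Bigr)^{1/5}\Bigr),
 \qquad \rho(g)<2500N\ \text{ if $N$ is prime}.
 \label{eq:main-rho}
\end{equation}
\item For every nonzero $b\in\C^N$ and every $\varepsilon>0$, rounding a
multiple of $b$ gives a full-spark window $g\in\Z[\ii]^N$ that satisfies
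\eqref{eq:main-rho} and $\alpha(g)\ge\alpha(b)-\varepsilon$.
\item Every window satisfies $\rho(g)\ge N^2/p$.
\end{enumerate}
\end{theorem}

\begin{remark}[Optimality]
A composite $N$ has $p\le\sqrt N$.  Hence
\[
 \min_g\rho(g)=\bigl(1+O(N^{-1/10})\bigr)\frac{N^2}p
 \quad(N\text{ composite}),\qquad
 \min_g\rho(g)\asymp N\quad(N\text{ prime}).
\]
In large even dimensions, for example, just under half of the intensities may
be lost, and no window tolerates every loss of half of them.  The order in
\eqref{eq:main-alpha} is also optimal, since Moyal's identity gives
$\alpha(g)\le(N+1)^{-1/2}$ \cite[Lemma~2.5]{Li}.
\end{remark}

The bound \eqref{eq:main-alpha} exceeds both bounds of
\cite[Theorem~1.1]{Li} in every dimension.  For the margin alone, however,
more is now known.  Zhu and Wang \cite{ZW} have explicit seeds with
$N\alpha^2\to1$ along the primes, and Li derived from them the order
$N^{-1/2}$ for squarefree $N$ with boundedly many prime factors, all at least
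$5$.  Equality in the Moyal bound means that $g$ is a Weyl--Heisenberg SIC
fiducial.  Radchenko and Wheeler have recently announced that such fiducials
exist in all dimensions, building on \cite{AFK,RW}; see the account in
\cite[Section~1]{Var}.  A small perturbation of a fiducial is a full-spark
window with almost maximal margin.  The main new assertion here is therefore
\eqref{eq:main-rho}.  We know of no earlier bound of this strength, even for
a nonexplicit window, and part~(2) shows that it is compatible with margins
arbitrarily close to the best possible.  The polynomial-time construction in
part~(1) does not use SICs.

We follow Li in treating the ambiguity seed and the regularization
separately, but regularize by a congruence in place of a high-degree
perturbation.  At a rational prime that splits in $\Z[\ii]$, the valuations of
$g$ and $\overline g$ can be prescribed independently.  We make both
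quadratic in the index, at very different scales.  Quadratic exponents were
used for full spark in \cite{Mal}, and theta functions were applied to finite
Gabor frames in \cite{ABHLS}.  A Newton polygon argument then restricts how
the coincidence set of two spectrograms can meet the rows $\{k\}\times\Z_N$.
Using one prime for each element of $\SL$, we obtain this restriction in all
directions at once.  A second-moment estimate shows that a large set cannot
obey all of these restrictions.

Section~\ref{sec:reg} proves the regularization theorem and the lower bound
for $\rho$.  Section~\ref{sec:con} supplies a seed of optimal order and
completes the proof of Theorem~\ref{thm:main}.  Section~\ref{sec:cons} treats
corrupted measurements and stability.

\section{Arithmetic regularization and the subgroup barrier}
\label{sec:reg}

\begin{theorem}[Regularization by a congruence]
\label{thm:reg}
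One can compute, in deterministic time polynomial in $N$, a positive integer
$Q$ and a vector $g_*\in\Z[\ii]^N$ such that every
$g\in g_*+Q\,\Z[\ii]^N$ generates a full-spark system and satisfies
\eqref{eq:main-rho}.
\end{theorem}

The proof occupies the next three subsections.  Put
\[
 D=N/p,\qquad L=2N^2,\qquad |s|_N=\operatorname{dist}(s,N\Z)\quad(s\in\R).
\]
The length of an interval $I$ of integers is $\len I=\max I-\min I$.

\subsection{Row counts at one prime}

We use the following theorem of Beukers and Smyth \cite{BS}.  Let
$f\in\C[x^{\pm1},y^{\pm1}]$ have a Newton polygon of area $V>0$, and suppose
that $f$ has no factor $x^ay^b-\xi$ with $(a,b)\neq(0,0)$ and $\xi$ a root of
unity.  Then $f$ vanishes at no more than $22V$ pairs of roots of unity.

\begin{lemma}[Two clusters of exponents]
\label{lem:clusters}
Let $E_1,E_2$ be intervals of integers with $0<d_2-d_1<N$ for all
$d_1\in E_1$ and $d_2\in E_2$.  A nonzero complex Laurent polynomial with
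exponents in $E_1\cup E_2$ has at most $D+11(\len E_1+\len E_2)$ zeros among
the $N$th roots of unity.
\end{lemma}

\begin{proof}
This is clear if only one interval contributes.  Otherwise write the
polynomial as
\[
 z^{d}R_0(z)\bigl(R_1(z)+z^{e}R_2(z)\bigr),\qquad 0<e<N,
\]
where $R_0,R_1,R_2$ are polynomials with nonzero constant terms, $R_1$ and
$R_2$ are coprime, and $\deg R_0+\deg R_t\le\len E_t$ for $t=1,2$.  If $R_1$
and $R_2$ are constant, the last factor vanishes at no more than
$\gcd(e,N)\le D$ of the $N$th roots of unity.  If not, $R_1(x)+yR_2(x)$ is
irreducible and has at least three terms, so it has no binomial factor.  Its
Newton polygon has area $(\deg R_1+\deg R_2)/2$.  Apply the Beukers--Smyth
theorem to the points $(z,z^e)$.  In both cases, add the at most $\deg R_0$
zeros of $R_0$.
\end{proof}

Let $r>2N$ be a prime and put $q=r^{N^2}$.  Let $\C_r$ be the completed
algebraic closure of $\Q_r$, with valuation $v$ normalized by $v(q)=1$.  Its
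value group is $\Q$.  We identify $\C$ with $\C_r$ by a field isomorphism.
If $a\ne0$ is a sum of at most $N!$ terms $\pm\omega^j$, its norm to $\Q$ is a
nonzero integer of modulus at most $(N!)^N<q$.  All conjugates of $a$ are
integral, so
\begin{equation}
 0\le v(a)<1.
 \label{eq:small}
\end{equation}

\begin{proposition}[Three kinds of blocks]
\label{prop:blocks}
Suppose that $u,w\in\C^N$ satisfy
\begin{equation}
 v(u(j))=|j|_N^2,\qquad v(w(j))=L|j|_N^2\qquad(j\in\Z_N).
 \label{eq:valuations}
\end{equation}
Let $X\neq0$ be an $N\times N$ matrix of rank at most two, and let $Z_k$ be
the number of $N$th roots of unity $z$ with
\begin{equation}
 \sum_{i,j\in\Z_N}X_{ij}\,u(i-k)\,w(j-k)\,z^{i-j}=0.
 \label{eq:row}
\end{equation}
Fix $1\le n\le N$ and put $B_h=\{h,\dots,h+n-1\}$.  There are $s_*\in\R$ and
numbers $c_h,\Delta_h\ge0$, with respective averages $7n$ and $n$ over
$h\in\Z_N$, such that each $h$ satisfies at least one of the following.
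\begin{enumerate}
\item[(I)] $Z_k\le D+22c_h$ for every $k\in B_h$.
\item[(II)] $Z_k>6c_h$ for at most $(\Delta_h+1)/2$ indices $k\in B_h$.
\item[(III)] $|h-s_*|_N\le c_h$.
\end{enumerate}
\end{proposition}

\begin{proof}
We repeatedly use one elementary inequality.  If
$f:\Z\to\R\cup\{\infty\}$ is periodic and not identically infinite, and $i_0$
minimizes $f(i)+(i-s_0)^2$, then for all $i$ and $s$
\begin{equation}
 f(i)+(i-s)^2\ge f(i_0)+(i_0-s)^2+2(i-i_0)(s_0-s).
 \label{eq:exchange}
\end{equation}
In particular, minimizers are nondecreasing in $s$.

\smallskip\noindent
\emph{Step 1: leading indices.}
Extend $X$ periodically to $\Z^2$, and choose a two-dimensional subspace
$S\subset\C^N$ containing all its columns $X_j=(X_{ij})_i$.  For
$0\ne x\in S$ put
\[
 \nu_s(x)=\min_{i\in\Z}\bigl(v(x(i))+(i-s)^2\bigr).
\]
For irrational $s$ the minimizer $i_s(x)$ is unique, and
$\nu_s(x)\in s^2-2s\,i_s(x)+\Q$.  Vectors with pairwise different $i_s$
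therefore have pairwise different $\nu_s$, and $\nu_s$ of their sum is the
least of these values.  Since $i_s$ is invariant under scaling, such vectors
are linearly independent.  Hence $i_s$ takes at most two values on
$S\setminus\{0\}$.  It takes exactly two, because $S$ contains a nonzero
vector vanishing at any given index.  Call them $a_1(s)<a_2(s)$.  As the
minimum and maximum of nondecreasing functions, $a_1$ and $a_2$ are
nondecreasing.  By periodicity,
\[
 a_t(s+N)=a_t(s)+N,\qquad |a_t(s)-s|\le N/2\qquad(t=1,2).
\]
Next put $\mu_j=\min_iv(X_{ij})$, and let $j_k$ be the least minimizer of
$\mu_j+L(j-k+\frac12)^2$.  Then $j_k\le j_{k+1}$ and $j_{k+N}=j_k+N$.  Write
$J_k=[j_k,j_{k+1}]$.

Fix an irrational $\delta\in(0,1)$.  For the block $B_h$ define
\begin{gather*}
 s=h-\delta,\qquad s_-=s-n,\qquad s_+=s+2n,\qquad
 I_t=[a_t(s_-),a_t(s_+)],\\
 \Delta_h=j_{h+n}-j_h,\qquad c_h=\len I_1+\len I_2+\Delta_h,\qquad
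 e=a_2(s)-a_1(s).
\end{gather*}
By telescoping, $\Delta_h$ has average $n$ and each $\len I_t$ has average
$3n$.  For $k\in B_h$ we have $[k-n,k+n]\subset(s_-,s_+)$ and
$\len J_k\le\Delta_h$.

\smallskip\noindent
\emph{Step 2: the series attached to a row.}
Since $r$ is odd, the $r$-adic sum
$\theta_i=\sum_{i'\equiv i\ (N)}q^{i'^2}$ has valuation $|i|_N^2$.  Thus the
numbers $\tilde u_i=u(i)q^{i^2}/\theta_i$, $i\in\Z$, satisfy
$v(\tilde u_i)=i^2$ and $\sum_{i'\equiv i}\tilde u_{i'}=u(i)$.  Define
$\tilde w_j$ in the same way with $q^L$ in place of $q$.  For $k\in B_h$,
equation \eqref{eq:row} says that $G_k(z)=0$, where
\[
 G_k(z)=\sum_{i,j\in\Z}X_{ij}\tilde u_{i-k}\tilde w_{j-k}z^{i-j}
 =\sum_{d\in\Z}\kappa_dz^d.
\]
For real $\sigma$ with $|\sigma|\le n$, give the pair $(i,j)$ the weight
\begin{align*}
 \phi_\sigma(i,j)&=v(X_{ij})+(i-k)^2+L(j-k)^2-2\sigma(i-j)\\
 &=\bigl[v(X_{ij})+(i-k-\sigma)^2\bigr]+L(j-k)^2+2\sigma(j-k)-\sigma^2.
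\end{align*}
Let $\Phi(\sigma)$ be the least weight, and call the pairs attaining it
\emph{leading at $\sigma$}.  Then
\begin{equation}
 v(\kappa_d)\ge\Phi(\sigma)+2\sigma d,
 \label{eq:coefficient}
\end{equation}
with equality if there is only one leading pair $(i,j)$ and $d=i-j$.

The minimum over $i$ of the bracket lies in $[\mu_j,\mu_j+N^2/4]$.  Suppose
that $j$ is at distance $t\ge1$ from $J_k$.  Compare it with the nearer
endpoint of $J_k$, using \eqref{eq:exchange} for $\mu/L$ with
$s_0=k\pm\frac12$.  This gives
\begin{equation}
 \phi_\sigma(i,j)\ge\Phi(\sigma)+Lt-\frac{N^2}4-2Nt\ge\Phi(\sigma)+1
 \qquad(j\notin J_k).
 \label{eq:column-gap}
\end{equation}
Together with the monotonicity of minimizers, this shows that every leading
pair satisfies
\begin{equation}
 j\in J_k,\qquad a_1(s_-)\le i\le a_2(s_+).
 \label{eq:location}
\end{equation}

Suppose that $\sigma$ is irrational and that two different pairs are leading.
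Their weights agree, so they have the same value of $i-j$.  Each has the form
$(i_{k+\sigma}(X_j),j)$.  Hence there are $j<j'$ in $J_k$ with
\begin{equation}
 \begin{gathered}
 i_{k+\sigma}(X_j)=a_1(k+\sigma),\qquad
 i_{k+\sigma}(X_{j'})=a_2(k+\sigma),\\
 a_1(k+\sigma)-j=a_2(k+\sigma)-j'.
 \end{gathered}
 \label{eq:tie}
\end{equation}

\smallskip\noindent
\emph{Step 3: if $c_h<e<N-c_h$, then \textup{(I)} holds.}
Fix $k\in B_h$ and put $E_t=I_t-J_k$.  If $d_1\in E_1$ and $d_2\in E_2$, then
$|d_2-d_1-e|\le c_h$.  So $E_1,E_2$ satisfy the hypothesis of
Lemma~\ref{lem:clusters}, and $\len E_1+\len E_2\le2c_h$.  In particular
$E_1\cap E_2=I_1\cap I_2=\emptyset$.

Choose $x_1,x_2\in S$ with $i_{s_+}(x_1)=a_1(s_+)$ and
$i_{s_-}(x_2)=a_2(s_-)$.  By monotonicity, $i_{s'}(x_t)\in I_t$ for all
irrational $s'\in[s_-,s_+]$.  Thus $x_1,x_2$ is a basis of $S$.  By Step~1
and continuity in $s'$,
\[
 \nu_k(\beta_1x_1+\beta_2x_2)
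 =\min_{t=1,2}\bigl(v(\beta_t)+\nu_k(x_t)\bigr).
\]
Inequality \eqref{eq:exchange} with $s_0=s_\pm$ gives
$v(x_t(i))+(i-k)^2\ge\nu_k(x_t)+1$ for $i\notin I_t$.  Consequently
\[
 v(x(i))+(i-k)^2\ge\nu_k(x)+1
 \qquad(0\ne x\in S,\ i\notin I_1\cup I_2).
\]
Apply this to the columns of $X$ and use \eqref{eq:column-gap}.  We obtain
\begin{equation}
 v(\kappa_d)\ge\Phi(0)+1\qquad(d\notin E_1\cup E_2).
 \label{eq:tail}
\end{equation}
Since $E_1\cap E_2=\emptyset$, the tie \eqref{eq:tie} cannot occur.  For
sufficiently small irrational $\sigma$, the unique leading pair is also
leading at $0$.  Hence some coefficient has $v(\kappa_d)=\Phi(0)$.

Assume that $Z_k>D+22c_h$.  By Lemma~\ref{lem:clusters}, the matrix $(z^d)$,
with rows indexed by the solutions of \eqref{eq:row} and columns by
$E_1\cup E_2$, has full column rank.  It has at most $N$ rows, so by
\eqref{eq:small} it has a maximal minor of valuation less than $1$.  By
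\eqref{eq:tail}, each solution $z$ satisfies
$v\bigl(\sum_{d\in E_1\cup E_2}\kappa_dz^d\bigr)\ge\Phi(0)+1$.  Cramer's rule
now gives $v(\kappa_d)>\Phi(0)$ for all $d\in E_1\cup E_2$.  This contradicts
the preceding paragraph.

\smallskip\noindent
\emph{Step 4: if $e\le c_h$, then \textup{(II)} holds.}
Fix $k\in B_h$ and put $\sigma_0=s-k$, which is irrational and satisfies
$|\sigma_0|\le n$.  By \eqref{eq:location}, the differences $i-j$ of all
leading pairs, for all $|\sigma|\le n$, lie in an interval $P$ with
$\len P\le e+c_h\le2c_h$.

Suppose that only one pair is leading at $\sigma_0$, and let $d_0$ be its
difference.  Then $\kappa_{d_0}\ne0$.  Let $d$ minimize $v(\kappa_d)$.  Take
$\sigma=\pm n$, and let $d_1$ be the difference of a pair leading at $\sigma$.
Evaluating the weight of that pair at $\sigma_0$ gives
$\Phi(\sigma)\ge\Phi(\sigma_0)-2(\sigma-\sigma_0)d_1$.  By
\eqref{eq:coefficient},
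\[
 \Phi(\sigma_0)+2\sigma_0d_0=v(\kappa_{d_0})\ge v(\kappa_d)
 \ge\Phi(\sigma_0)-2(\sigma-\sigma_0)d_1+2\sigma d.
\]
Therefore $\sigma(d-d_1)\le\sigma_0(d_0-d_1)\le n\len P$.  The two signs of
$\sigma$ show that $d$ is within distance $\len P$ of $P$.  Divide $G_k$ by
$\kappa_d$ and pass to the residue field.  The result is a nonzero Laurent
polynomial whose exponents lie in an interval of length $3\len P\le6c_h$.
The $N$th roots of unity have distinct reductions, so $Z_k\le6c_h$.

Thus every $k\in B_h$ with $Z_k>6c_h$ has a tie \eqref{eq:tie} at
$k+\sigma_0=s$.  It provides $j<j'$ in $J_k$ with $i_s(X_j)=a_1(s)$ and
$i_s(X_{j'})=a_2(s)$.  The point $s$ is the same throughout the block, so the
upper index provided by one row cannot equal the lower index provided by
another.  The intervals $J_k$ are ordered and overlap only at endpoints.
Hence $t$ such rows provide $2t$ different integers in $[j_h,j_{h+n}]$, and
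$2t\le\Delta_h+1$.

\smallskip\noindent
\emph{Step 5: if $e\ge N-c_h$, then \textup{(III)} holds.}
Since $|a_t(s)-s|\le N/2$, we have $|a_t(s)-s|\ge N/2-c_h$ for both values of
$t$.  Independently of $h$, fix $0\ne x\in S$ and an index $i_*$ minimizing
$v(x(i))$.  Comparison with the nearest index congruent to $i_*$ gives
$|i_s(x)-s|\le|i_*-s|_N$.  Hence $|i_*-s|_N\ge N/2-c_h$, which is (III) with
$s_*=\delta+i_*+N/2$.
\end{proof}

\subsection{Averaging over directions}

Alternative (II) allows only about half of the rows to contain many points.
We compare this with the usual second-moment estimate for the projections of
a planar set.

\begin{proposition}[From row counts to cardinality]
\label{prop:average}
Let $\Lambda\subset\Z_N^2$ have $mN$ elements.  Suppose that for every
$\gamma\in\SL$ and $1\le n\le N$, the conclusion of
Proposition~\ref{prop:blocks} holds with $Z_k$ replaced by
\[
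 m_k=|\gamma\Lambda\cap(\{k\}\times\Z_N)|.
\]
Then $m\le D+15m^{4/5}$.  If $N$ is prime, then $m<2500$.
\end{proposition}

\begin{proof}
Choose $\gamma\in\SL$ and $h\in\Z_N$ uniformly and independently, and then
choose $k$ uniformly in $B_h$.  Let $\overline m_h$ be the mean of the row
counts over $B_h$.  Both $m_k$ and $\overline m_h$ have expectation $m$.  We
claim that
\begin{equation}
 \E(m_k-m)^2\le Dm,\qquad \E(\overline m_h-m)^2\le\frac{2Dm}n.
 \label{eq:variance}
\end{equation}
Let $\xi$ be the first row of $\gamma$, and put
\[
 \widehat\Lambda(\eta)=\sum_{\lambda\in\Lambda}\omega^{-\eta\cdot\lambda},
 \qquad K_n(x)=\frac1n\sum_{j=0}^{n-1}e^{2\pi\ii jx}.
\]
Then
$\overline m_h=N^{-1}\sum_{f\in\Z_N}\widehat\Lambda(f\xi)K_n(f/N)\omega^{fh}$.
The group $\SL$ is transitive on the elements of order $d$ in $\Z_N^2$, and
there are $\varphi_2(d)=d^2\prod_{l\mid d}(1-l^{-2})\ge d^2/2$ of them, the
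product being over primes.  So if $f$ has order $d$, then $f\xi$ is uniform
among these elements.  Parseval's identity in $h$ gives
\[
 \E(\overline m_h-m)^2
 =\frac1{N^2}\sum_{\eta\neq0}|\widehat\Lambda(\eta)|^2
 \beta_n(\operatorname{ord}\eta),\qquad
 \beta_n(d)=\frac1{\varphi_2(d)}\sum_{a\in\Z_d^\times}|K_n(a/d)|^2.
\]
We have $\beta_1(d)=|\Z_d^\times|/\varphi_2(d)\le1/d$.  Moreover
\[
 \sum_{a\in\Z_d}|K_n(a/d)|^2
 =\frac d{n^2}\,\bigl|\{(j,j'):0\le j,j'<n,\ d\mid j-j'\}\bigr|
 \le1+\frac dn,
\]
and the term $a=0$ equals $1$, so $\beta_n(d)\le2/(dn)$.  Every $\eta\ne0$ has
order at least $p$, and $\sum_\eta|\widehat\Lambda(\eta)|^2=mN^3$.  This
proves \eqref{eq:variance}; its first inequality comes from $n=1$.

Let $H>0$ and $y\ge6H$.  By Markov's inequality, $\PP(c_h>H)\le7n/H$.  For
each $\gamma$, at most $2H+1$ blocks satisfy both $c_h\le H$ and (III).  The
probability that $c_h\le H$, (II) holds, and $m_k>y$ is at most
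$\E(\Delta_h+1)/(2n)$.  Hence
\begin{equation}
 \PP(m_k>y)\le\frac12+\frac1{2n}+\frac{7n}H+\frac{2H+1}N
 +\PP\bigl(c_h\le H,\ \text{(I) holds},\ m_k>y\bigr).
 \label{eq:upper}
\end{equation}

Suppose that $N$ is prime and $m\ge2500$, so that $D=1$ and $N\ge2500$.  Take
$n=3$, $H=100$ and $y=2201$.  The last event in \eqref{eq:upper} is empty, and
the other terms sum to less than $0.96$.  But Chebyshev's inequality gives
$\PP(m_k\le y)\le m/(m-2201)^2<0.03$, a contradiction.

For general $N$ we may assume that $t=m-D>0$.  Put $\tau=t/m\in(0,1)$,
$H=t/44$ and $y=6H$.  Cantelli's inequality, \eqref{eq:variance}, and
$(m-6H)^2\ge m(m-12H)$ give
\begin{equation}
 \PP(m_k>6H)\ge\frac{(m-6H)^2}{(m-6H)^2+Dm}
 \ge\frac{m-12H}{m-12H+D}\ge\frac12+\frac{2\tau}{11}.
 \label{eq:lower}
\end{equation}
On the last event in \eqref{eq:upper} we have
$\overline m_h\le D+22H=m-t/2$.  By \eqref{eq:variance}, its probability is at
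most $8/(n\tau^2)$.  Since $t\le m\le N$, also $(2H+1)/N\le\tau/22+1/t$.
Comparing \eqref{eq:upper} with \eqref{eq:lower}, we find
\[
 \frac{3\tau}{22}\le\frac{309n}{t}+\frac{17}{2n\tau^2}
 \qquad(1\le n\le N).
\]
This inequality is trivially true for $n>N$.  Choose
$n=\lceil125\tau^{-3}\rceil\le126\tau^{-3}$.  The last term is then at most
$3\tau/44$, and so
\[
 \tau^5m\le\frac{44}3\cdot309\cdot126<15^5.
\]
Equivalently, $t<15m^{4/5}$.
\end{proof}

\subsection{Construction of the residue class}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Put $\zeta=e^{2\pi\ii/(4N)}$.  Up to unimodular factors, conjugation by the
Fourier matrix $(\omega^{ij})$ sends $W_{(k,\ell)}$ to $W_{(-\ell,k)}$, and
conjugation by $\operatorname{diag}(e^{\pi\ii j(j+N)/N})$ sends it to
$W_{(k,\ell+k)}$.  These two substitutions generate $\SL$, a group with fewer
than $N^3$ elements.  A breadth-first search therefore finds, for each
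$\gamma\in\SL$, a product $U_\gamma$ of fewer than $N^3$ of these matrices
such that $U_\gamma W_\lambda U_\gamma^{-1}$ is a unimodular multiple of
$W_{\gamma\lambda}$ for all $\lambda$.  The entries of $U_\gamma$ lie in
$\Z[\zeta]$, and $U_\gamma^*U_\gamma$ is a power of $N$ times the identity.

Linnik's theorem \cite{Lin} states that the least prime in a reduced residue
class is bounded by a fixed power of the modulus.  Applied to the classes
$1+4Nj$ modulo $(4N)^4$, $0\le j<N^3$, it shows that the first $N^3$ primes
congruent to $1$ modulo $4N$ have size $N^{O(1)}$.  Assign different ones,
$r_\gamma$, to the elements $\gamma\in\SL$, and reserve one more, $r_0$.

For each of these primes $r$, the $r$-adic integers contain a primitive
$4N$th root of unity; take the one with least positive residue.  Choose the
identification $\C\simeq\C_r$ so that this root corresponds to $\zeta$.  All
elements of $\Z[\zeta]$, including $\ii$, are then $r$-adic integers.  As
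before, $q=r^{N^2}$.  We impose the following conditions on $g\in\Z[\ii]^N$,
for $0\le j<N$:
\begin{align}
 (U_\gamma g)(j)\equiv q^{|j|_N^2},\quad
 \overline{(U_\gamma g)(j)}&\equiv q^{L|j|_N^2}\pmod{q^{N^4}}
 &&(r=r_\gamma),
 \label{eq:cong-gamma}\\
 g(j)\equiv\overline{g(j)}&\equiv q^{j^2}\pmod{q^{N^4}}&&(r=r_0).
 \label{eq:cong-zero}
\end{align}
The bar denotes ordinary complex conjugation.  Write $g=g'+\ii g''$ with
$g',g''\in\Z^N$.  Since $r\nmid2N$, the linear map
\[
 (g',g'')\longmapsto
 \bigl(U_\gamma(g'+\ii g''),\ \overline{U_\gamma}(g'-\ii g'')\bigr)
\]
is invertible over the $r$-adic integers, and the same holds with $U_\gamma$
replaced by the identity.  The conditions at $r$ thus specify exactly one
class of $(g',g'')$ modulo $r^{N^6}$.  By the Chinese remainder theorem, all
the conditions together specify one class $g_*+Q\,\Z[\ii]^N$, where
$Q=\prod_rr^{N^6}$.  We have $\log Q=O(N^9\log N)$.  Hensel lifting and
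modular linear algebra therefore compute $g_*$ in polynomial time.

Let $g$ belong to this class.  Malikiosis proved that the window
$(t^{j^2})_{0\le j<N}$ is full spark for transcendental $t$
\cite[Corollary~5.2]{Mal}.  So the determinant of any given $N$ of its Gabor
vectors is a nonzero polynomial $P(t)$.  Its degree is at most $N(N-1)^2$, and
each coefficient is a sum of at most $N!$ terms $\pm\omega^j$.  Work at $r_0$.
By \eqref{eq:small}, the lowest nonzero term of $P(q)$ has smaller valuation
than all the others, whence $v(P(q))<N(N-1)^2+1\le N^4$.  By
\eqref{eq:cong-zero}, the corresponding determinant for $g$ is congruent to
$P(q)$ modulo $q^{N^4}$.  It is therefore nonzero, and $\mathcal G(g)$ is full
spark.

Now let $\Lambda$ index a subfamily that fails to do phase retrieval, with
$|\Lambda|=mN$.  There is a nonzero matrix $Y=xx^*-yy^*$ with
$\ip{W_\lambda g}{YW_\lambda g}=0$ for all $\lambda\in\Lambda$.  Given
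$\gamma$, put
\[
 u=U_\gamma g,\qquad w=\overline u,\qquad
 X=\bigl((U_\gamma^{-1})^*\,Y\,U_\gamma^{-1}\bigr)^{\mathsf T}.
\]
Then $X$ is nonzero of rank at most two, and \eqref{eq:row} holds with
$z=\omega^\ell$ whenever $(k,\ell)\in\gamma\Lambda$.  Because
$L|j|_N^2<N^4$, condition \eqref{eq:cong-gamma} implies
\eqref{eq:valuations} at $r_\gamma$.  The row counts of $\gamma\Lambda$ are at
most the numbers $Z_k$, so they inherit the conclusion of
Proposition~\ref{prop:blocks}.

Proposition~\ref{prop:average} gives the assertion for prime $N$, and
$m\le D+15m^{4/5}$ in general.  If $m\le2D$, it follows that
$m\le D+27D^{4/5}$.  If $m>2D$, it follows that $m<30^5$.  Hence
\eqref{eq:main-rho} holds with $C=30^5$.
\end{proof}

\subsection{The subgroup barrier}

On the real line, spectrogram samples on a lattice never determine all
signals.  This was shown by Alaifari and Wellershoff \cite{AW} for the
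Gaussian and by Grohs and Liehr \cite{GL} for general windows.  The following
finite version, which is Theorem~\ref{thm:main}(3), borrows from \cite{GL} the
idea of building the signals from the reflected window.

\begin{lemma}[Subgroup barrier]
\label{lem:barrier}
For every $g\in\C^N$, the $N^2/p$ vectors $M_\ell T_kg$ with $p\mid k$ fail to
do phase retrieval.
\end{lemma}

\begin{proof}
For $t=0,1$, let $g_t$ agree with $g$ on the indices $j\equiv t\pmod p$ and
vanish elsewhere.  If some $g_t$ is zero, the given vectors do not span
$\C^N$, and phase retrieval fails.  Otherwise $x(j)=g_0(1-j)$ and
$y(j)=g_1(1-j)$ are nonzero vectors with disjoint supports.  For $p\mid k$,
the substitution $j\mapsto1+k-j$ gives
\[
 \ip{x}{M_\ell T_kg}
 =\sum_j\overline{g_0(1-j)}\,\omega^{\ell j}g_1(j-k)
 =\omega^{\ell(1+k)}\,\overline{\ip{y}{M_\ell T_kg}}.
\]
So $x$ and $y$ have the same intensities on this subfamily.
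\end{proof}

\section{Quantitative cyclic constructions}
\label{sec:con}

\subsection{Rounding an arbitrary seed}

\begin{proposition}[Transfer of the margin]
\label{prop:round}
Let $b\neq0$ and $R>0$.  Choose $g\in g_*+Q\,\Z[\ii]^N$ with
$|g(j)-RQ\,b(j)|\le Q$ for all $j$.  Then $\mathcal G(g)$ is full spark,
\eqref{eq:main-rho} holds, and
\[
 \alpha(g)\ge\alpha(b)-\frac{4\sqrt N}{R\norm b_2}.
\]
\end{proposition}

\begin{proof}
Such a $g$ exists, since every complex number is within $Q/\sqrt2$ of each
coset of $Q\,\Z[\ii]$.  The first two assertions are Theorem~\ref{thm:reg}.
Also
\[
 \norm{\frac g{\norm g_2}-\frac b{\norm b_2}}_2
 \le\frac{2\norm{g-RQb}_2}{RQ\norm b_2}\le\frac{2\sqrt N}{R\norm b_2}.
\]
Finally, $|A_x(\lambda)-A_y(\lambda)|\le2\norm{x-y}_2$ for unit vectors $x$
and $y$.
\end{proof}

Taking $R$ large proves Theorem~\ref{thm:main}(2).  Two choices of seed are
worth recording.

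\begin{corollary}[Near-SIC windows]
\label{cor:sic}
Along the primes $N$, there are full-spark windows $g\in\Z[\ii]^N$ with
$\rho(g)<2500N$ and $N\alpha(g)^2\to1$.  In each dimension that has a
Weyl--Heisenberg SIC fiducial, and for each $\varepsilon>0$, there is a
full-spark window $g\in\Z[\ii]^N$ satisfying \eqref{eq:main-rho} and
$\alpha(g)\ge(1-\varepsilon)(N+1)^{-1/2}$.
\end{corollary}

\begin{proof}
The prime-dimensional seeds $b$ of \cite[Theorem~11]{ZW} satisfy
$N\alpha(b)^2\to1$, and a SIC fiducial has $\alpha(b)=(N+1)^{-1/2}$ by
definition.  Apply Proposition~\ref{prop:round} and the Moyal bound.
\end{proof}

\subsection{A universal power-law seed}

Enlarging selected coordinates to raise the ambiguity minimum is a device
used in \cite{Li,ZW}.  We apply it to a one-sided decreasing sequence, whose
own ambiguity function is controlled by positivity.  Brown, Wang and Wilson
\cite{BWW} proved that all partial sums of $1+\sum_{j\ge1}j^{-a}\cos j\theta$
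are nonnegative when $a>0.308443\ldots$\,.  Taking $a=2/5$ and summing by
parts, we get
\begin{equation}
 \beta_0+\sum_{j=1}^J\beta_j\,j^{-2/5}\cos j\theta\ge0
 \qquad(\beta_0\ge\beta_1\ge\dots\ge\beta_J\ge0).
 \label{eq:positive}
\end{equation}

\begin{theorem}[Power-law margin]
\label{thm:seed}
Put $y=(N/2)^{1/10}\ge1$ and, for $0\le j<N$,
\[
 b_N(j)=
 \begin{cases}
  2+2y,&j=0,\\
  j^{-2/5},&0<j<N/2,\\
  \frac{1+\ii}2\,j^{-2/5},&j=N/2,\\
  0,&j>N/2.
 \end{cases}
\]
Then $\alpha(b_N)\ge(32N)^{-1/2}$.
\end{theorem}

\begin{proof}
Write $b=b_N$ and $z=\omega^\ell$.  We show that
\begin{equation}
 |A_b(k,\ell)|\ge\bigl(2y+\tfrac14\bigr)y^{-4}.
 \label{eq:seed}
\end{equation}
Since $|A_b(-\lambda)|=|A_b(\lambda)|$, we may assume $0\le k\le N/2$.  For
$0<k<N/2$,
\[
 z^{-k}A_b(k,\ell)=(1+2y)k^{-2/5}
 +\Bigl(k^{-2/5}+\sum_{1\le j<N/2-k}(j+k)^{-2/5}j^{-2/5}z^j\Bigr)+\epsilon,
\]
where $\epsilon$ is the term involving $b(N/2)$.  It is absent for odd $N$,
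and otherwise $|\epsilon|\le2^{-1/2}y^{-4}$.  The expression in large
parentheses has nonnegative real part by \eqref{eq:positive}, and
$k^{-2/5}\ge y^{-4}$.  This proves \eqref{eq:seed} for these $k$.

For $k=N/2$ there are only two terms, and
\[
 |A_b(N/2,\ell)|=b(0)\,\bigl|b(N/2)\pm\overline{b(N/2)}\bigr|=(2+2y)y^{-4}.
\]
For $k=0$, inequality \eqref{eq:positive} with $\beta_0=1$ and
$\beta_j=j^{-2/5}$ gives $\operatorname{Re}A_b(0,\ell)\ge(2+2y)^2-\frac32$.
So \eqref{eq:seed} holds in all cases.  Finally,
\[
 \norm b_2^2\le(2+2y)^2+1+\int_1^{N/2}x^{-4/5}\,dx=9y^2+8y,
\]
and hence
\[
 \alpha(b)\ge\frac{2y+1/4}{9y+8}\,y^{-5}\ge\frac{y^{-5}}8=(32N)^{-1/2}.
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(1)}]
Apply Proposition~\ref{prop:round} to $b_N$ with $R=100N$.  Since
$\norm{b_N}_2\ge4$,
\[
 \alpha(g)\ge\Bigl(\frac1{\sqrt{32}}-\frac1{100}\Bigr)\frac1{\sqrt N}
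 >\frac1{6\sqrt N}.
\]
In particular the complete system does phase retrieval
\cite[Theorem~2.2]{BF}.  To compute $g$, approximate each $Rb_N(j)$ within
$1/4$ by a Gaussian rational, multiply by $Q$, and round to a nearest point of
$g_*(j)+Q\,\Z[\ii]$.  The total error is at most $(1/4+2^{-1/2})Q<Q$, and the
running time is polynomial in $N$.
\end{proof}

\section{Error-correction and stability consequences}
\label{sec:cons}

Let $g$ be the window of Theorem~\ref{thm:main}(1), rescaled to unit norm.

\begin{corollary}[Erased and corrupted intensities]
Suppose that $n_1$ of the $N^2$ intensities of a signal are erased, and that
at most $n_2$ others are changed arbitrarily at unknown positions.  If
$n_1+2n_2<N^2-\rho(g)$, the data determine the signal up to phase.  For prime
$N$, it suffices that $n_1+2n_2\le N^2-2500N$.
\end{corollary}

\begin{proof}
Two signals compatible with the data have equal intensities at
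$N^2-n_1-2n_2>\rho(g)$ or more points.
\end{proof}

\begin{corollary}[Dimension-free lifted inversion]
For every $N\ge2$ and $X\in\C^{N\times N}$,
\[
 \norm X_{\mathrm{HS}}\le6\Bigl(\sum_{\lambda\in\Z_N^2}
 |\ip{W_\lambda g}{XW_\lambda g}|^2\Bigr)^{1/2}.
\]
\end{corollary}

\begin{proof}
For any unit window the sum is at least
$N\alpha(g)^2\norm X_{\mathrm{HS}}^2$ \cite[Proposition~2.4]{Li}.  Now use
\eqref{eq:main-alpha}.
\end{proof}

The corresponding constant for the universal window of \cite{Li} is $O(N)$.

\begin{remark}[Scope]
The bound \eqref{eq:main-rho} is a uniqueness statement.  We prove stability
only for the complete system, and we give no efficient method of recovery
after erasures.  The constants $2500$ and $C$ have not been optimized, so
\eqref{eq:main-rho} is informative only for large $N$.  The integer
coordinates have $O(N^9\log N)$ bits.  We do not know whether
$\min_g\rho(g)=N^2/p+O(N)$ for composite $N$, nor the best constant in the
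linear bound for prime $N$.
\end{remark}

\end{document}
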